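\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXPSPACE}{\mathbf{EXPSPACE}}
\newcommand{\AEXP}{\mathbf{AEXP}_{\mathrm{pol}}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\fr}[1]{\mathsf{#1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\src}{{\triangleright}}
\newcommand{\snk}{{\triangleleft}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\only}{\mathsf{only}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\op}{\mathsf{o}}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\md}{\mathsf{m}}
\DeclareMathOperator{\fst}{fst}
\DeclareMathOperator{\lst}{lst}
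\DeclareMathOperator{\tr}{tr}

\title{Under Homogeneity, Model Checking a Fragment of HS\\ is either in $\PSPACE$ or $\AEXP$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Shoham's interval temporal logic HS has twelve modalities, and the cost of model checking depends sharply on which of them are allowed. The logic $\fr{AB}$ of \emph{Meets} and \emph{Started-by} can inspect the endpoint of an interval that it moves, whereas $\fr{\bar AB}$ cannot. Bozzelli et al.\ used this difference to explain their bounds inside the polynomial hierarchy. We develop it into a criterion that applies to all $2^{12}$ fragments of HS, over finite Kripke structures with the non-strict state-based semantics and the homogeneity assumption. We exhibit seven fragments, four of them new, whose model checking problem is in $\PSPACE$. For every fragment that is not contained in one of them, we prove that the problem is hard for $\AEXP$, that is, exponential time with polynomially many alternations. In particular, model checking for $\fr{A\bar AB\bar B\bar E}$ and $\fr{A\bar AE\bar B\bar E}$, whose exact complexity has been open since 2015, is $\AEXP$-complete. More generally, every hard fragment is complete for $\AEXP$ or for $\EXPSPACE$, unless it can both shorten and lengthen intervals at both ends, in which case we prove $\EXPSPACE$-hardness.
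\end{abstract}

\section{Introduction}

The subject of this paper is the border between the interval temporal logics that can be model checked in polynomial space and the harder ones. Polynomial space is the natural benchmark, since it is what model checking costs for LTL and CTL$^*$. An interval logic that meets it can speak about stretches of a computation, and not just about its states, at no extra cost in worst-case complexity.

The reference logic is Halpern and Shoham's HS~\cite{HS91}, whose twelve modalities correspond to Allen's relations between distinct intervals~\cite{All83}. Molinari et al.~\cite{MMMPP16} interpreted it over the finite paths of a Kripke structure, assuming \emph{homogeneity}: a letter is true on a path when it is true at all of its states. Their decision procedure is nonelementary, and this started a search for cheaper fragments. Polynomial space suffices for $\fr{A\bar A\bar B\bar E}$~\cite{MMP15B}, for $\fr{A\bar AB\bar B}$~\cite{Border}, and for $\fr{D}$ and $\fr{DE}$~\cite{SubInt,DE}, whereas $\fr{BE}$ is $\EXPSPACE$-hard~\cite{Border}. These results were obtained one fragment at a time, and they do not locate the border. The best-known undecided cases are $\fr{A\bar AB\bar B\bar E}$ and its mirror image $\fr{A\bar AE\bar B\bar E}$. They are $\PSPACE$-hard~\cite{MMP15B}, and their upper bound was lowered from $\EXPSPACE$~\cite{MMP15} to $\AEXP$ in~\cite{Maximal}, where their exact complexity is singled out as a difficult open question. Here $\AEXP$ is the class of problems solved by alternating machines in exponential time with polynomially many alternations. It lies between $\mathbf{NEXPTIME}$ and $\EXPSPACE$.

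We start from a remark of Bozzelli, Molinari, Montanari, Peron, and Sala~\cite{AB}. They proved that $\fr{AB}$ is $\mathbf{P}^{\mathbf{NP}}$-complete, while $O(\log^2 n)$ oracle queries suffice for $\fr{\bar AB}$. Their explanation is that $\dm{A}$ looks at the endpoint that $\dm{B}$ moves, and $\dm{\bar A}$ does not. We call this ability \emph{scanning} an end of the interval.

We prove that a fragment is $\AEXP$-hard if it scans one end and scans or extends the other, or if it can move both ends in both directions. All other fragments are in $\PSPACE$, and there are seven maximal ones among them (Theorem~\ref{th:main}). The two open fragments turn out to be $\AEXP$-complete, and so is $\fr{A\bar O}$, which has only two modalities. Removing $\dm{A}$ from $\fr{A\bar AB\bar B\bar E}$ brings the problem down to $\PSPACE$, while removing $\dm{\bar A}$ has no effect. Similarly, $\fr{AD}$ and $\fr{\bar AD}$ are in $\PSPACE$, but $\fr{A\bar AD}$ is $\EXPSPACE$-complete. We obtain matching bounds for all hard fragments except those that move both ends in both directions. All results are for the semantics of~\cite{AB}, which is recalled in Section~\ref{sec:prel}.

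\smallskip\noindent\textbf{Related work.}
When letters are defined by regular expressions, already $\fr{B\bar E}$ is $\AEXP$-hard~\cite{Maximal}. That lower bound depends on the richer labelling, as we show that $\fr{B\bar E}$ is in $\PSPACE$ under homogeneity. Lower bounds on the length of the path representatives used by existing algorithms are given in~\cite{Unifying}; they concern those algorithms, not the problem itself. For satisfiability over finite homogeneous linear orders, $\EXPSPACE$-completeness is known for $\fr{ABD}$~\cite{BDA} and for $\fr{BE}$~\cite{BE}.

Several of our tools have precedents. The first algorithm of Section~\ref{sec:pspace} uses monotonicity along suffixes, as do the algorithms for $\fr{D}$ and $\fr{DE}$~\cite{SubInt,DE}. The second one contracts paths in the spirit of~\cite{Border}. The width bound of Section~\ref{sec:expspace} is an automata-theoretic relative of the bound on overlapping minimal witnesses in~\cite{BE}. Our reductions address positions by \emph{rankers}~\cite{WI09}. Exponentially long words that are controlled through their short subsequences also occur in lower bounds for partially ordered automata~\cite{KMT17}.

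\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prel} fixes the semantics and states the classification. Sections~\ref{sec:pspace} and~\ref{sec:expspace} contain the algorithms. Sections~\ref{sec:aexp} and~\ref{sec:exphard} contain the lower bounds.

\section{Preliminaries}\label{sec:prel}

\textbf{The interval temporal logic HS.}
Given a set $\mathit{AP}$ of proposition letters, formulas are generated by
$\psi::=\top\mid p\mid\neg\psi\mid\psi\wedge\psi\mid\dm{X}\psi$,
where $p\in\mathit{AP}$ and $X$ is one of $A,L,B,E,D,O$ or one of their inverses $\bar A,\bar L,\bar B,\bar E,\bar D,\bar O$. We use the other Boolean connectives freely and write $[X]$ for $\neg\dm{X}\neg$. The size $|\psi|$ is the number of nodes of the syntax tree. A \emph{fragment} is a set $\F$ of modalities, written as a list. An $\F$ formula is one that uses only modalities from $\F$.

\smallskip\noindent\textbf{Kripke structures and tracks.}
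A finite Kripke structure $\K=(\mathit{AP},W,\delta,\mu,w_0)$ has a finite set of states $W$, a left-total transition relation $\delta$, a labelling $\mu:W\to2^{\mathit{AP}}$, and an initial state $w_0$. A \emph{track} $\rho$ is a nonempty finite path, viewed as a word over $W$. Its first and last states are $\fst(\rho)$ and $\lst(\rho)$. Tracks of length one are allowed (non-strict semantics). Prefixes, suffixes, and factors are nonempty, and need not be proper.

A track satisfies $p$ if $p\in\mu(w)$ for all its states $w$. A track $\rho$ satisfies $\dm{X}\psi$ if some track $\rho'$ with $\rho\,X\,\rho'$ satisfies $\psi$, where $X$ is defined in Table~\ref{tab:rel} and $\bar X$ is the converse of $X$. The \emph{model checking problem} asks whether $\K\models\psi$, that is, whether all tracks that start at $w_0$ satisfy $\psi$. Hardness always refers to polynomial-time many-one reductions.

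\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\hline
Allen relation & $X$ & $\rho\,X\,\rho'$ holds if\\
\hline
meets & $A$ & $\lst(\rho)=\fst(\rho')$\\
before & $L$ & a track of length at least $2$ leads from $\lst(\rho)$ to $\fst(\rho')$\\
started-by & $B$ & $\rho=\rho'\beta$\\
finished-by & $E$ & $\rho=\alpha\rho'$\\
contains & $D$ & $\rho=\alpha\rho'\beta$\\
overlaps & $O$ & $\rho=\alpha\sigma$ and $\rho'=\sigma\beta$, with $|\sigma|\ge2$\\
\hline
\end{tabular}
\caption{Allen's relations on tracks. The words $\alpha$ and $\beta$ are nonempty.}\label{tab:rel}
\end{table}

Reversing all transitions exchanges $A$ with $\bar A$, $L$ with $\bar L$, $B$ with $E$, $\bar B$ with $\bar E$, and $O$ with $\bar O$, and it fixes $D$ and $\bar D$. This defines the \emph{mirror image} of a formula or fragment. We use the following equivalences and their mirror images:
\begin{equation}\label{eq:def}
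\begin{gathered}
\dm{L}\psi\equiv\dm{A}(\dm{B}\top\wedge\dm{A}\psi)\equiv\dm{\bar B}\dm{A}\psi,\qquad
\dm{O}\psi\equiv\dm{E}(\dm{E}\top\wedge\dm{\bar B}\psi),\\
\dm{D}\psi\equiv\dm{B}\dm{E}\psi,\qquad
\dm{\bar D}\psi\equiv\dm{\bar B}\dm{\bar E}\psi.
\end{gathered}
\end{equation}

\smallskip\noindent\textbf{The general picture.}
We rely on the following known results about HS.

\begin{theorem}\label{th:known}
Model checking is in $\PSPACE$ for $\fr{A\bar AB\bar B}$ and $\fr{A\bar AE\bar E}$~\cite{Border} and for $\fr{A\bar A\bar B\bar E}$~\cite{MMP15B}. It is $\PSPACE$-hard for $\fr{\bar B}$ and for $\fr{\bar E}$~\cite{MMPS16}. It is in $\AEXP$ for $\fr{A\bar AB\bar B\bar E}$ and $\fr{A\bar AE\bar B\bar E}$~\cite{Maximal}.
\end{theorem}

We classify fragments by what they can do at the left (first) and right (last) end of a track.

\begin{definition}
A fragment \emph{cuts}, \emph{extends}, or \emph{tests} an end if it contains one of the modalities in the corresponding entry below.
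\[
\begin{array}{l|ccc}
 & \text{cuts} & \text{extends} & \text{tests}\\ \hline
\text{left end} & E,\ D,\ O & \bar E,\ \bar D,\ \bar O & \bar A,\ B,\ \bar O\\
\text{right end} & B,\ D,\ \bar O & \bar B,\ \bar D,\ O & A,\ E,\ O
\end{array}
\]
It \emph{scans} an end if it both cuts and tests that end. An end is \emph{active} if it is scanned or extended. The fragment is \emph{bad} if both ends are active and, in addition, some end is scanned or both ends are cut. Otherwise it is \emph{good}.
\end{definition}

\begin{lemma}\label{lem:seven}
There are seven maximal good fragments, namely
\[
\F_1=\fr{A\bar AL\bar LB\bar B},\quad
\F_2=\fr{AL\bar L\bar BEDO},\quad
\F_3=\fr{\bar AL\bar LB\bar B\bar E\bar D\bar O},\quad
\F_4=\fr{A\bar AL\bar L\bar B\bar E\bar D},
\]
and the mirror images of $\F_1$, $\F_2$, and $\F_3$. All their subsets are good.
\end{lemma}
\begin{proof}
A fragment $\F$ is good iff some end is inactive, or some end is not cut and the other is not scanned. Up to mirroring, the first end mentioned is the left one. It is inactive iff it is neither extended nor cut ($\F\subseteq\F_1$), or neither extended nor tested ($\F\subseteq\F_2$). The second alternative holds iff the left end is not cut and the right end is either not tested ($\F\subseteq\F_3$) or not cut ($\F\subseteq\F_4$). The fragment $\F_4$ is its own mirror image, and the seven sets are pairwise incomparable.
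\end{proof}

Every bad fragment cuts at least one end, so the next theorem covers all fragments.

\begin{theorem}\label{th:main}
Let $\F$ be a fragment of HS. Under homogeneity, the model checking problem for $\F$ formulas over finite Kripke structures is
\begin{enumerate}
\item in $\PSPACE$, if $\F$ is good;
\item $\AEXP$-complete, if $\F$ is bad and cuts exactly one end;
\item $\EXPSPACE$-complete, if $\F$ is bad, cuts both ends, and extends at most one;
\item $\EXPSPACE$-hard, if $\F$ cuts and extends both ends.
\end{enumerate}
\end{theorem}

The role of scanning is the following. A formula that scans the right end can advance to the next occurrence of a given state, then to the next occurrence of another one, and so on. With $n$ such steps it reaches any cell of a table of size $2^n$ written along the track. If the left end is active as well, it can supply the address of the cell, and a single modality then quantifies over all $2^n$ cells. Table~\ref{tab:ex} lists some consequences.

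\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
in $\PSPACE$ & $\fr{\bar AB\bar B\bar E}$,\ \ $\fr{AE\bar B\bar E}$,\ \ $\fr{ADEO}$,\ \ $\fr{\bar ABD\bar O}$\\
$\AEXP$-complete & $\fr{A\bar AB\bar B\bar E}$,\ \ $\fr{A\bar AE\bar B\bar E}$,\ \ $\fr{AB\bar E}$,\ \ $\fr{AB\bar D}$,\ \ $\fr{A\bar O}$\\
$\EXPSPACE$-complete & $\fr{A\bar AD}$,\ \ $\fr{ABD}$,\ \ $\fr{AD\bar E}$,\ \ $\fr{BO}$,\ \ $\fr{A\bar AB\bar BE}$\\
\hline
\end{tabular}
\caption{Some instances of Theorem~\ref{th:main}.}\label{tab:ex}
\end{table}

\section{$\PSPACE$ model checking algorithms for the good fragments}\label{sec:pspace}

By~\eqref{eq:def} and Theorem~\ref{th:known}, the fragment $\F_1$, its mirror image, and $\F_4$ are in $\PSPACE$. In this section we deal with $\F_2$ and $\F_3$. The algorithms here and in Section~\ref{sec:expspace} decide whether some track from a given state $u$ to a given state $u'$ satisfies a formula, and they do not use left-totality. Hence they solve model checking both for the fragment at hand and for its mirror image.

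\smallskip\noindent\textbf{The fragment $\F_2$.}
We read tracks from left to right with a deterministic automaton that is never built explicitly.

\begin{definition}
A \emph{monitor} of size $s$ for $\psi$ is a map $q$ from tracks to $\{0,1\}^s$, where $\lst(\rho)$ is a component of $q(\rho)$, together with three procedures. \texttt{Init} computes $q(v)$ from a state $v$. \texttt{Step} computes $q(\rho v)$ from $q(\rho)$ and a successor $v$ of $\lst(\rho)$. \texttt{Eval} decides from $q(\rho)$ whether $\rho\models\psi$.
\end{definition}

On strings that are not values of $q$, the procedures may return arbitrary answers. Given a monitor for $\phi$, the following are reachability questions in the graph defined by \texttt{Step}, and Savitch's algorithm answers them in space polynomial in $s+|\K|$, not counting calls to the procedures:
\begin{itemize}
\item[(R1)] given $u$ and $u'$, does some track from $u$ to $u'$ satisfy $\phi$?
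\item[(R2)] given $q(\rho)$, does $\rho$ satisfy $\dm{\bar B}\phi$?
\end{itemize}
By (R1), we can evaluate $\dm{A}\phi$ and $\dm{L}\phi$ from the last state of a track, and $\dm{\bar A}\phi$ and $\dm{\bar L}\phi$ from its first state.

We construct monitors by induction on the formula $\psi$. Let $s$ be the largest size that occurs. Each procedure will use space polynomial in $s+|\K|+|\psi|$, apart from calls to the procedures for subformulas. The recursion has depth $O(|\psi|)$, so (R1) for $\psi$ is decided in space polynomial in $s+|\K|+|\psi|$.

Call a set $I$ of tracks an \emph{ideal} if every track that has a suffix in $I$ belongs to $I$. For a list $M=(I_1,\dots,I_k)$ of ideals, let
\[
\tau_M(\rho)=\{i\mid\rho\in I_i\},\qquad
q_M(\rho)=\big(\lst(\rho),\ \{\tau_M(\sigma)\mid\sigma\text{ is a suffix of }\rho\}\big).
\]
The set $\tau_M(\sigma)$ grows with the length of $\sigma$. Thus the second component of $q_M(\rho)$ is a chain with maximum $\tau_M(\rho)$, and it takes $O(k^2)$ bits. Two facts follow.
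\begin{itemize}
\item[(C1)] The values of $q_M$ on the suffixes of $\rho$ are obtained from $q_M(\rho)$ by replacing its chain with the nonempty initial segments of that chain.
\item[(C2)] To implement \texttt{Step} for $q_M$, it suffices to compute $\tau_M(\rho v)$ from $q_M(\rho)$ and $v$. Indeed, the chain of $\rho v$ consists of $\tau_M(v)$ and of the sets $\tau_M(\sigma v)$ for the suffixes $\sigma$ of $\rho$, and (C1) provides the values $q_M(\sigma)$.
\end{itemize}

\begin{lemma}\label{lem:chain}
Every $\fr{AL\bar L\bar BED}$ formula $\psi$ has a monitor $q_M$, where $M$ is a list of at most $2|\psi|$ ideals.
\end{lemma}
\begin{proof}
We proceed by induction on $\psi$.

For $\top$, $\dm{A}\phi$, and $\dm{L}\phi$, we take the empty list, as truth depends on the last state only. For $p$, we take the ideal of the tracks that falsify $p$. For $\dm{\bar L}\phi$, we also take the set of the tracks that falsify it. This is an ideal, because $\dm{\bar L}\phi$ passes from a track to its suffixes. Membership is computed by \texttt{Init} through (R1), and it does not change when a state is appended.

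For $\neg\phi$ and $\dm{\bar B}\phi$, we keep the list of $\phi$ and change only \texttt{Eval}, using (R2) in the second case. For $\phi_1\wedge\phi_2$, we concatenate the two lists. The values of the two monitors are projections of $q_M(\rho)$, which gives \texttt{Eval} and, by (C2), \texttt{Step}.

Consider $\dm{E}\phi$, and let $M=(I_1,\dots,I_k)$ be the list of $\phi$. For $|\rho|\ge2$, let $\rho^-$ be $\rho$ without its first state. The new list $M'$ consists of the ideals
\[
I'_0=\{\rho\mid|\rho|\ge2\},\qquad I'_i=\{\rho\in I'_0\mid\rho^-\in I_i\}\quad(1\le i\le k).
\]
If $|\rho|=1$, the $M'$-chain of $\rho$ is $\{\emptyset\}$. Otherwise it consists of $\emptyset$ and of the sets $\{0\}\cup t$, for $t$ in the $M$-chain of $\rho^-$. Thus $q_{M'}(\rho)$ tells whether $|\rho|\ge 2$, and in that case it is a recoding of $q_M(\rho^-)$. Since $(\rho v)^-$ is $v$ or $\rho^-v$, we obtain \texttt{Step} from the procedures for $\phi$. Moreover, $\rho\models\dm{E}\phi$ iff $|\rho|\ge2$ and some suffix of $\rho^-$ satisfies $\phi$, and we check this by (C1).

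Finally, consider $\dm{D}\phi$. Let $J$ be the ideal of the tracks in which some factor that ends before the last position satisfies $\phi$. No track of length one is in $J$, and $\rho v\in J$ iff $\rho\in J$ or some suffix of $\rho$ satisfies $\phi$. By (C1) and (C2), appending $J$ to the list of $\phi$ gives a monitor for membership in $J$. A track satisfies $\dm{D}\phi$ iff one of its proper suffixes is in $J$, so we conclude by applying the construction for $\dm{E}$.
\end{proof}

As $\dm{O}$ can be eliminated by~\eqref{eq:def} at linear cost, we obtain the following result.

\begin{theorem}\label{th:F2}
Model checking for $\F_2$ and for its mirror image is in $\PSPACE$.
\end{theorem}

\smallskip\noindent\textbf{The fragment $\F_3$.}
By~\eqref{eq:def}, it suffices to consider $\fr{\bar AL\bar LB\bar B\bar E}$. This logic cannot test the last state of a prefix, and we show that it only sees what happens shortly after the first visit to a state.

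\begin{definition}
A position of a track is \emph{fresh} if its state does not occur earlier. Position $i$ is \emph{$k$-recent} if one of the positions $i-k,\dots,i$ is fresh. A \emph{$k$-gap} is a maximal run of positions that are not $k$-recent. The \emph{$k$-skeleton} of the track is the word obtained by replacing each $k$-gap with one symbol $*$. We write $\rho\sim_k\rho'$ if $\rho$ and $\rho'$ have the same $k$-skeleton.
\end{definition}

The skeleton determines the first state and the set of states of a track. The fresh positions correspond to the first occurrences of states in the skeleton.

\begin{lemma}\label{lem:skel}
Let $\rho\sim_k\rho'$.
\begin{enumerate}
\item If $\rho v$ and $\rho'v$ are tracks, then $\rho v\sim_k\rho'v$. If $v\rho$ is a track, then $v\rho\sim_kv\rho'$.
\item There is a possibly empty word $\pi$ such that $\rho'\pi$ is a track, $\rho'\pi\sim_k\rho$, and $\lst(\rho'\pi)=\lst(\rho)$.
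\item If $k\ge1$, every proper prefix of $\rho$ is $\sim_{k-1}$-equivalent to a proper prefix of $\rho'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The last position of $\rho v$ is $k$-recent iff $v$ does not occur in the skeleton of $\rho$, or that skeleton does not end with $*$ and has fewer than $k$ letters after its last fresh one. So the skeleton of $\rho$ determines that of $\rho v$. The $k$-recent positions of $v\rho$ are its first $k+1$ positions and those at most $k$ steps after a fresh position of $\rho$ whose state is not $v$. Except for the first position, all of them are $k$-recent in $\rho$ and can be located in its skeleton.

(2) If the skeleton ends with a state, take $\pi$ empty. Otherwise, choose an occurrence of $\lst(\rho')$ in $\rho$, and let $\pi$ be the part of $\rho$ after it. All states of $\pi$ occur in $\rho'$, so $\pi$ only prolongs the final gap of $\rho'$.

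(3) A proper prefix that ends at a $k$-recent position corresponds to a letter of the skeleton other than its last symbol. That letter gives a proper prefix of $\rho'$ with the same $k$-skeleton, and hence with the same $(k-1)$-skeleton. Now let the prefix end in a $k$-gap. The position just before the gap is exactly $k$ steps after the latest fresh position, so it is not $(k-1)$-recent. The prefix that ends there has therefore the same $(k-1)$-skeleton, and the first case applies to it.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $\psi$ be an $\fr{\bar AL\bar LB\bar B\bar E}$ formula with at most $k$ nested occurrences of $\dm{B}$. If $\rho\sim_k\rho'$, then $\rho\models\psi$ iff $\rho'\models\psi$.
\end{lemma}
\begin{proof}
We use induction on $\psi$; the Boolean cases are immediate. Letters depend only on the set of states, and $\dm{\bar A}\phi$ and $\dm{\bar L}\phi$ only on the first state. The cases $\dm{\bar E}\phi$ and $\dm{B}\phi$ follow from items~1 and~3 of Lemma~\ref{lem:skel}. By item~2, $\lst(\rho)$ is reachable from $\lst(\rho')$, so $\rho\models\dm{L}\phi$ implies $\rho'\models\dm{L}\phi$. Finally, let $\rho\beta\models\phi$ with $\beta$ nonempty. By items~2 and~1, $\rho'\pi\beta$ is a track equivalent to $\rho\beta$, so $\rho'\models\dm{\bar B}\phi$. The converse implications hold by symmetry.
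\end{proof}

\begin{theorem}\label{th:F3}
Model checking for $\F_3$ and for its mirror image is in $\PSPACE$.
\end{theorem}
\begin{proof}
Let $k=|\psi|$ and $N=|W|(k+1)+|W|^2$. If two positions $i<j$ of the same $k$-gap carry the same state, then deleting the positions $i+1,\dots,j$ preserves the skeleton, the first state, and the last state. A track has at most $|W|(k+1)$ recent positions and at most $|W|$ gaps. Hence any chosen factor of a track can be shortened to a nonempty factor of length at most $N$, without touching the rest. By Lemma~\ref{lem:inv}, this preserves the truth of all subformulas of $\psi$.

We evaluate formulas recursively on explicit tracks, starting from each track of length at most $N$ from $u$ to $u'$. For $\dm{B}$ we try all proper prefixes. For $\dm{\bar B}$ and $\dm{\bar E}$ we try all extensions by at most $N$ states. For $\dm{\bar A}$, $\dm{L}$, and $\dm{\bar L}$ we try all related tracks of length at most $N$. The recursion has depth at most $k$ and handles tracks of length at most $(k+1)N$.
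\end{proof}

Each of the seven fragments of Lemma~\ref{lem:seven} contains $\bar B$ or $\bar E$. Theorems~\ref{th:known}, \ref{th:F2}, and~\ref{th:F3} therefore yield the next corollary, and with it item~1 of Theorem~\ref{th:main}.

\begin{corollary}
Model checking is $\PSPACE$-complete for each of the seven maximal good fragments.
\end{corollary}

\section{An $\EXPSPACE$ model checking algorithm for $\fr{A\bar AB\bar BE}$ formulas}\label{sec:expspace}

By~\eqref{eq:def}, every fragment that does not extend the left end translates at linear cost into $\fr{A\bar AB\bar BE}$. We build monitors for this logic by a subset construction for each $\dm{E}$, and show that the subsets stay small. The \emph{width} of a monitor is the largest number of distinct values that it takes on the suffixes of a single track.

\begin{lemma}
Every $\fr{A\bar AB\bar BE}$ formula $\psi$ has a monitor $q_\psi$ of width at most $2^{|\psi|}$ and size at most $2^{O(|\psi|^2)}\cdot|W|$.
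\end{lemma}
\begin{proof}
For $\top$, $p$, $\dm{A}\phi$, and $\dm{\bar A}\phi$, the monitor stores the last state and the truth value, using (R1) in the last two cases. All suffixes of a track have the same last state, so the width is at most $2$. For $\neg\phi$ and $\dm{\bar B}\phi$, we keep $q_\phi$ and change \texttt{Eval}. For a conjunction, we pair the two monitors, and the width is at most the product of their widths. For $\dm{B}\phi$, we add the truth value of $\dm{B}\phi$ to $q_\phi$. It can be updated because $\rho v\models\dm{B}\phi$ iff $\rho\models\phi\vee\dm{B}\phi$, and the width at most doubles.

For $\psi=\dm{E}\phi$, let $q_\psi(\rho)=(\lst(\rho),S(\rho))$, where $S(\rho)$ is the set of values of $q_\phi$ on the proper suffixes of $\rho$. This set determines the truth of $\psi$. We have $S(v)=\emptyset$, and $S(\rho v)$ consists of $q_\phi(v)$ and of the results of \texttt{Step} on the elements of $S(\rho)$ and $v$. Let $w$ be the width of $q_\phi$. When $\sigma$ ranges over the suffixes of $\rho$, the sets $S(\sigma)$ form a chain of subsets of $S(\rho)$, and $|S(\rho)|\le w$. So $q_\psi$ has width at most $w+1\le2w$.

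This proves the bound on the width. We store $S(\rho)$ as a sorted list of at most $w\le2^{|\psi|}$ strings. Each level of the formula then multiplies the size by $2^{O(|\psi|)}$, which gives the bound on the size.
\end{proof}

The space analysis of Section~\ref{sec:pspace} now gives the upper bound in item~3 of Theorem~\ref{th:main}.

\begin{corollary}\label{cor:expspace}
Model checking is in $\EXPSPACE$ for every fragment that extends at most one end.
\end{corollary}

\section{$\AEXP$-hardness of model checking for $\fr{AB\bar E}$, $\fr{AB\bar D}$, and $\fr{A\bar O}$ formulas}\label{sec:aexp}

We begin with two tools that are shared by all our reductions. The first one makes a modality that moves both ends behave as if it moved only one. The second one reads a cell of a table.

\smallskip\noindent\textbf{Anchors.}
An \emph{arena} is a finite directed graph $G$ with two \emph{anchors}: a left anchor $\src$ without incoming edges and a right anchor $\snk$ without outgoing edges. Every vertex must lie on a path from $\src$ to $\snk$. For each vertex $v$ there is a letter $p_v$ that holds everywhere except at $v$. For a set $S$ of vertices, the formulas
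\[
\has(S)=\bigvee_{v\in S}\neg p_v,\qquad\only(S)=\bigwedge_{v\notin S}p_v
\]
say that a track meets $S$ and that it stays within $S$. The \emph{$\F$-admissible} formulas are interpreted over the tracks of $G$. They are built from $\top$ and the letters $p_v$ by Boolean connectives and by:
\begin{itemize}
\item[(a)] the modalities of $\F$ other than $A,\bar A,L,\bar L$;
\item[(b)] the atoms $\last(S)$, if $\F$ contains $A$ or $E$, and $\first(S)$, if $\F$ contains $\bar A$ or $B$. Here $S$ contains no anchor, and the atoms say that the last, or first, vertex is in $S$;
\item[(c)] the operator $\dm{B}_\src\phi:=\has(\src)\wedge\dm{B}\phi$, if $\F$ cuts the right end, and the operator $\dm{\bar E}_\snk\phi:=\has(\snk)\wedge\dm{\bar E}\phi$, if $\F$ extends the left end. Their mirror images are allowed under the mirrored conditions.
\end{itemize}

\begin{lemma}\label{lem:anchor}
Given an arena $G$, a vertex $u$, and an $\F$-admissible formula $\psi$, one can build in polynomial time a Kripke structure $\K$ and an $\F$ formula $\Phi$ such that $\K\not\models\Phi$ iff some track of $G$ that starts at $u$ satisfies $\psi$.
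\end{lemma}
\begin{proof}
Let $h$ be the nesting depth of the operators (a) and (c) in $\psi$, and let $m=2h+2$. We obtain $\K$ by adding to $G$ the path
\[
\snk\to r_1\to\dots\to r_m\to\ell_m\to\dots\to\ell_1\to\src
\]
through $2m$ new states. Again, every state $v$ has a letter $p_v$ that is false at $v$ only. Let $0\le d\le h$. A \emph{$d$-padding} of a track $\rho$ of $G$ is obtained by prepending $\ell_i\cdots\ell_1$ if $\rho$ starts with $\src$, and appending $r_1\cdots r_j$ if $\rho$ ends with $\snk$, where $d<i,j<m-d$. The $d$-paddings are exactly the tracks of $\K$ that satisfy
\[
\pad_d=\has(G)\wedge\neg\has(\{\ell_{m-d},r_{m-d}\})\wedge\big(\has(\src)\to\has(\ell_{d+1})\big)\wedge\big(\has(\snk)\to\has(r_{d+1})\big).
\]

For each admissible $\phi$ of depth at most $d$, we define an $\F$ formula $\tr_d(\phi)$ that holds on a $d$-padding of $\rho$ iff $\rho\models\phi$ in $G$. Letters and Boolean connectives are unchanged. Let $\chi_S$ be the conjunction of the letters $p_v$ for all states $v\notin S$ of $\K$. The atom $\last(S)$ becomes $\dm{A}\chi_S$ or $\chi_S\vee\dm{E}\chi_S$, and $\first(S)$ is symmetric. The operators are translated by
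\begin{align*}
\tr_{d+1}(\dm{X}\phi)&=\eta\wedge\dm{X}\big(\pad_d\wedge\eta'\wedge\tr_d(\phi)\big),\\
\tr_{d+1}(\dm{B}_\src\phi)&=\has(\src)\wedge\dm{Y}\big(\pad_d\wedge\has(\src)\wedge\neg\has(\snk)\wedge\tr_d(\phi)\big),\\
\tr_{d+1}(\dm{\bar E}_\snk\phi)&=\has(\snk)\wedge\neg\has(\src)\wedge\dm{Z}\big(\pad_d\wedge\has(\snk)\wedge\tr_d(\phi)\big),
\end{align*}
and by the mirrored clauses. Here $\eta$ forbids the anchors of the ends that $X$ extends, $\eta'$ forbids the anchors of the ends that $X$ cuts, $Y\in\F$ cuts the right end, and $Z\in\F$ extends the left end.

Suppose that a padding satisfies one of the right-hand sides. This padding and its witness are overlapping factors of one track that avoids $r_m$, that is, of a track of $G$ with new states around it. Erasing the new states preserves the order of their right endpoints, unless both contain $\snk$, in which case these endpoints become equal. The same holds on the left. The guards thus ensure that the erased tracks are related by $X$, $B$, or $\bar E$, respectively. If $X$ is $O$ or $\bar O$, they also ensure that the overlap contains no new state, so that it keeps its length.

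Conversely, let $\rho'$ be a witness for $\rho$ in $G$, and fix a $(d+1)$-padding of $\rho$. The guards hold, because anchors occur only at the ends of tracks. We have to pad $\rho'$. At an end that is cut, $\rho'$ needs no padding. At an end that is extended, $\rho$ has none, and $\rho'$ may receive any allowed one. At an end that $\rho$ and $\rho'$ share, we copy the padding of $\rho$. In the last two clauses, we then shorten or lengthen it by one state if $Y$ or $Z$ cuts or extends that end. The result is a $d$-padding of $\rho'$ in the required relation. For $Y=\bar O$ or $Z=\bar O$, note that the overlap contains an anchor and at least one new state.

Finally, let $\Phi=\neg(\pad_h\wedge\tr_h(\psi))$. The initial state is $\ell_{h+1}$ if $u=\src$, and $u$ otherwise.
\end{proof}

In each reduction below, all tracks that satisfy the final formula have the same first vertex and the same last vertex. Reversing the arena therefore gives the same lower bound for the mirror image of the fragment. The negation in Lemma~\ref{lem:anchor} is harmless, as $\AEXP$ and $\EXPSPACE$ are closed under complement.

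\smallskip\noindent\textbf{Tables.}
Fix $n\ge1$. For $1\le j\le n$, the symbols of \emph{level} $j$ are the \emph{openers} $\op_j^0,\op_j^1$, the \emph{closers} $\cl_j^0,\cl_j^1$, and the \emph{comma} $\md_j$. For $u\in\{0,1\}^j$, the \emph{block} $T_u$ of level $j$ is
\[
T_u=\op_n^{u_n}\,\cl_n^{u_n}\quad\text{if }j=n,\qquad
T_u=\op_j^{u_j}\;T_{u0}\;\md_{j+1}\;T_{u1}\;\cl_j^{u_j}\quad\text{if }j<n.
\]
The \emph{table} is the word $T=T_0\,\md_1\,T_1$. Its \emph{cells} are the blocks $T_a$ with $a\in\{0,1\}^n$. They occur in increasing order of the \emph{address} $a$, read as a binary number.

Let $R$ be a set of vertices, each labelled by an opener. To \emph{look up} the address $a$ in a track, we go to the first vertex of $R$ labelled $\op_1^{a_1}$, then to the next vertex of $R$ labelled $\op_2^{a_2}$, and so on up to level $n$. The lookup fails if some step is impossible. In $T$, the first $\op_{j+1}^b$ after the opener of a block $T_u$ of level $j$ is the opener of $T_{ub}$. Hence, if the vertices of $R$ on the track spell the openers of $T$, the lookup ends at the opener of the cell $T_a$.

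The address is given by a family $x$ of vertices $x_j^b$, for $1\le j\le n$ and $b\in\{0,1\}$. Let $R_j^b$ be the set of vertices of $R$ labelled $\op_j^b$. We put $\xi_0=\top$ and
\begin{align*}
\xi_j&=\dm{B}_\src\xi_{j-1}\wedge\bigvee_{b\in\{0,1\}}\big(\has(x_j^b)\wedge\last(R_j^b)\big),\\
\rd(R,x,S)&=\dm{B}_\src\big(\xi_n\wedge\neg\dm{B}_\src\xi_n\wedge\last(S)\big).
\end{align*}
These formulas have polynomial size, since $\xi_{j-1}$ occurs only once in $\xi_j$.

\begin{lemma}\label{lem:read}
Let $\rho$ start with $\src$ and end outside $R$, and let $a\in\{0,1\}^n$. Assume that, for each $j$, the vertex $x_j^{a_j}$ occurs in $\rho$ before all vertices of $R$, and $x_j^{1-a_j}$ does not occur. Then $\rho\models\rd(R,x,S)$ iff the lookup of $a$ in $\rho$ succeeds and ends at a vertex of $S$.
\end{lemma}
\begin{proof}
By induction on $j\ge1$, a prefix of $\rho$ satisfies $\xi_j$ iff it visits $R_1^{a_1},\dots,R_j^{a_j}$ at increasing positions, the last of which is its final position. The shortest prefix that satisfies $\xi_n$ thus exists iff the lookup succeeds, and it ends where the lookup ends. It is a proper prefix, and it is the only one that satisfies $\xi_n\wedge\neg\dm{B}_\src\xi_n$.
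\end{proof}

\smallskip\noindent\textbf{The reduction.}
We reduce from the truth problem for second-order Boolean sentences
\[
\mathcal I=Q_1f_1\cdots Q_mf_m\ \theta .
\]
Each $Q_i$ is $\exists$ or $\forall$, and $f_i$ ranges over the Boolean functions of arity $n_i$. The symbols of arity $0$ are \emph{propositions}, and they are quantified after all the others. The matrix $\theta$ is a Boolean combination of propositions and of atoms $f_i(z_1,\dots,z_{n_i})$ whose arguments are propositions. This problem is $\AEXP$-complete; see~\cite[Proposition~2.3 and Lemma~3.10]{HKLV16} and also~\cite{Loh12}.

The arena has vertices $g_0=\snk,g_1,\dots,g_m=\src$ and disjoint sets of vertices $S_1,\dots,S_m$. There are edges from $g_i$ to all vertices of $S_i$, and from these to $g_{i-1}$.
\begin{itemize}
\item If $f_i$ is a proposition, then $S_i=\{f_i^0,f_i^1\}$, with no edges inside $S_i$.
\item Otherwise, $S_i$ has a vertex $(i,\op_j^b,t)$ for all $1\le j\le n_i$ and $b,t\in\{0,1\}$, labelled $\op_j^b$. All edges inside $S_i$ are present, including loops. We write $S_i^1$ for the set of its vertices with $t=1$.
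\end{itemize}
A track from $g_i$ to $g_{i-1}$ \emph{represents} a value of $f_i$. For a proposition, the value is $b$ if the track visits $f_i^b$. Otherwise, it is the function that maps $a$ to $1$ iff the lookup of $a$, with $R=S_i$, succeeds and ends in $S_i^1$. Every such track represents some value, so no check of well-formedness is needed. Conversely, every function $f$ is represented: list the openers of the table for $n=n_i$, and give the opener of each cell $T_a$ the bit $t=f(a)$.

Let $\psi_m$ be obtained from $\theta$ by replacing each atom $f_i(z_1,\dots,z_{n_i})$ with $\rd(S_i,x,S_i^1)$, where $x_j^b=z_j^b$, and each proposition $z$ that occurs as an atom with $\has(z^1)$. For $i=m,\dots,1$, let $\mathsf{at}_i=\has(g_i)\wedge\neg\has(S_{i+1})$, where $S_{m+1}=\emptyset$, and let
\[
\psi_{i-1}=
\begin{cases}
\dm{\bar E}_\snk(\mathsf{at}_i\wedge\psi_i)&\text{if }Q_i=\exists,\\
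\neg\dm{\bar E}_\snk(\mathsf{at}_i\wedge\neg\psi_i)&\text{if }Q_i=\forall.
\end{cases}
\]

\begin{theorem}\label{th:aexp}
Let $\F$ contain $A$, cut the right end, and extend the left end. Then model checking for $\F$ is $\AEXP$-hard.
\end{theorem}
\begin{proof}
The formulas $\psi_i$ are $\F$-admissible and can be built in polynomial time. We show, by downward induction on $i$, that a track from $g_i$ to $\snk$ satisfies $\psi_i$ iff $Q_{i+1}f_{i+1}\cdots Q_mf_m\,\theta$ is true for the values of $f_1,\dots,f_i$ that the track represents.

For $i=m$, the track starts with $\src$. Propositions are quantified last, so their vertices precede those of the functions, and Lemma~\ref{lem:read} applies to every atom. For the inductive step, take a track from $g_{i-1}$ to $\snk$. Its left extensions that satisfy $\mathsf{at}_i$ are those that start at $g_i$. They keep the values of $f_1,\dots,f_{i-1}$, and the value of $f_i$ ranges over all possibilities.

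Thus $\mathcal I$ is true iff the one-vertex track $\snk$ satisfies $\psi_0$. We apply Lemma~\ref{lem:anchor} to $\only(\{\snk\})\wedge\psi_0$ with $u=\snk$.
\end{proof}

\begin{corollary}\label{cor:aexp}
Model checking is $\AEXP$-complete for every bad fragment that cuts exactly one end. This includes $\fr{AB\bar E}$, $\fr{AB\bar D}$, $\fr{A\bar O}$, $\fr{A\bar AB\bar B\bar E}$, and their mirror images.
\end{corollary}
\begin{proof}
Up to mirroring, $\F$ cuts only the right end, so $E,D,O\notin\F$. The upper bound follows from~\eqref{eq:def} and Theorem~\ref{th:known}. Since $\F$ is bad, it extends the left end and scans the right one, and the latter forces $A\in\F$. Hence Theorem~\ref{th:aexp} applies.
\end{proof}

\section{$\EXPSPACE$-hardness of model checking for the bad fragments that cut both ends}\label{sec:exphard}

We reduce from the exponential corridor tiling problem, which is $\EXPSPACE$-complete~\cite{vEB97}. An instance consists of a number $n\ge1$ in unary, a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, and tiles $t_{\mathrm{in}},t_{\mathrm{fin}}$. A \emph{row} is a map $f:\{0,1\}^n\to\Theta$ whose values at consecutive addresses are related by $H$. A \emph{solution} is a nonempty finite sequence of rows in which the first row begins with $t_{\mathrm{in}}$, the last row ends with $t_{\mathrm{fin}}$, and $(f(a),f'(a))\in V$ for all consecutive rows $f,f'$ and all addresses $a$.

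The \emph{core} vertices of our arena are the triples $(s,\gamma,t)$. Here $s$ is a table symbol or one of the delimiters $\#$ and $\$$, $\gamma\in\mathbb Z_3$ is a \emph{colour}, and $t$ is a tile. Along core edges the symbol changes as follows, for $b\in\{0,1\}$ and all meaningful $j$:
\[
\#\to\op_1^0,\quad \op_j^b\to\op_{j+1}^0,\quad \op_n^b\to\cl_n^b,\quad
\cl_j^0\to\md_j\to\op_j^1,\quad \cl_{j+1}^1\to\cl_j^b,\quad \cl_1^1\to\$\to\#.
\]
Colour and tile are preserved, with two exceptions. On the edges $\md_j\to\op_j^1$, the tile changes from $t$ to any $t'$ with $(t,t')\in H$. On the edges $\$\to\#$, the colour increases by one and the new tile is arbitrary. The arena $G$ consists of the core and of the edges
\[
\src\to\mathsf{in}\to(\#,0,t_{\mathrm{in}}),\qquad(\$,\gamma,t_{\mathrm{fin}})\to\mathsf{out}\to\snk\quad(\gamma\in\mathbb Z_3).
\]
In two of the three cases below, we add further routes from $\src$ into the core and from the core to $\snk$. No track will be able to leave the core and return to it. Once the graph is complete, we discard the vertices that lie on no path from $\src$ to $\snk$. (If $\mathsf{out}$ is not reachable from $\mathsf{in}$, there is no solution, and we output a fixed instance.)

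We write $U(s)$ for the set of vertices with symbol $s$, $U(t)$ for the set of core vertices with tile $t$, and $C_\gamma$ for the set of core vertices of colour $\gamma$. A \emph{candidate} is a track that satisfies
\[
\mathsf{cand}=\has(\src)\wedge\has(\mathsf{in})\wedge\has(\mathsf{out})\wedge\has(\snk).
\]
A \emph{mismatch} is a track that starts with a symbol $\op_j^b$, ends with $\cl_j^{1-b}$, and has only symbols of level greater than $j$ in between. Let $Z_j$ be the set of vertices whose symbol is an opener or closer of level $j$, or has level greater than $j$. No edge leads from $Z_j$ to an opener of level $j$, or from a closer of level $j$ to $Z_j$. Hence the mismatches are the tracks that satisfy
\[
\mathsf{mis}=\bigvee_{j,b}\Big(\only(Z_j)\wedge\has(U(\op_j^b))\wedge\has(U(\cl_j^{1-b}))\Big).
\]
A \emph{grid} is a candidate none of whose factors is a mismatch.

\begin{lemma}\label{lem:block}
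In a track that contains no mismatch, every core vertex with symbol $\op_j^b$ that is followed at some later position by $\$$ begins a factor that spells a block of level $j$.
\end{lemma}
\begin{proof}
The track stays in the core up to the $\$$. We use downward induction on $j$. For $j=n$, the next symbol is $\cl_n^b$. For $j<n$, the next symbol is $\op_{j+1}^0$, which begins a block. That block ends with $\cl_{j+1}^0$, so it is followed by $\md_{j+1}$ and by $\op_{j+1}^1$, which begins a second block. After it comes a closer of level $j$. This closer is $\cl_j^b$, because there is no mismatch.
\end{proof}

Consequently, the core part of a grid spells a word in $(\#\,T\,\$)^+$; conversely, such words contain no mismatch. There is exactly one comma between consecutive cells of $T$. So the grids encode, through the tiles of their cells, exactly the sequences of rows that meet all requirements of a solution except possibly $V$. A factor of a grid that stays within $C_\gamma\cup C_{\gamma+1}$ meets at most two rows, which are consecutive. It remains to enforce $V$, and we give three ways of doing so.

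\smallskip\noindent\textbf{Scanning both ends.}
Here we look up the same address in two consecutive rows simultaneously, moving outwards from their common boundary. Let $\theta_0=\has(U(\#))$ and
\[
\theta_j=\dm{D}\theta_{j-1}\wedge\bigvee_{b\in\{0,1\}}\big(\first(U(\cl_j^b))\wedge\last(U(\op_j^b))\big).
\]

\begin{lemma}\label{lem:case1}
Let $\F$ contain $D$, one of $A,E$, and one of $\bar A,B$. Then model checking for $\F$ is $\EXPSPACE$-hard.
\end{lemma}
\begin{proof}
Fix two consecutive rows of a grid. For $u,v\in\{0,1\}^j$, let $\sigma(u,v)$ be the factor from the closer of $T_u$ in the first row to the opener of $T_v$ in the second. We claim that, for $j\ge1$, the factors of these two rows that satisfy $\theta_j$ are exactly the $\sigma(u,v)$ with $|u|=|v|=j$, $u\le v$, and $u_j=v_j$.

A factor that satisfies $\theta_j$ starts with a closer, contains $\#$, and ends with an opener. So it has the form $\sigma(u,v)$ with $|u|=|v|=j$ and $u_j=v_j$. For $j=1$, all these factors satisfy $\theta_1$, and the claim holds. For the inductive step, let $u,v,u',v'\in\{0,1\}^j$. Then $\sigma(ub,vb)\,D\,\sigma(u',v')$ iff $u\le u'$ and $v'\le v$. Hence $\sigma(ub,vb)\models\dm{D}\theta_j$ implies $u\le v$, and the converse follows by taking $u'=v'=u$. As $u\le v$ iff $ub\le vb$, the claim is proved.

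For addresses of length $n$, we have $\sigma(u,v)\,D\,\sigma(u',v')$ iff $u<u'$ and $v'<v$. So $\sigma(u,v)\models\dm{D}\theta_n$ iff $v\ge u+2$. Since $\theta_n$ forces $u\le v$ and equal parity, $\theta_n\wedge\neg\dm{D}\theta_n$ selects exactly the factors $\sigma(a,a)$. It follows that the formula
\[
\mathsf{cand}\wedge\neg\dm{D}\mathsf{mis}\wedge\bigwedge_\gamma[D]\Big(\only(C_\gamma\cup C_{\gamma+1})\wedge\theta_n\wedge\neg\dm{D}\theta_n\to\!\!\bigvee_{(t,t')\in V}\!\!\big(\first(U(t))\wedge\last(U(t'))\big)\Big)
\]
holds exactly on the grids that encode solutions. We conclude by Lemma~\ref{lem:anchor}.
\end{proof}

\smallskip\noindent\textbf{Scanning one end and extending the other.}
Here we isolate two consecutive rows and prepend an address to them. The arena $G'$ extends $G$ with vertices $x_j^b$, which carry no symbol. It has the edges $\src\to x_1^b$ and $x_j^b\to x_{j+1}^{b'}$, edges from $x_n^b$ to all vertices of $U(\#)$, and an edge from every core vertex to $\snk$.

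\begin{lemma}\label{lem:case2}
Let $\F$ cut both ends, test the right end, and extend the left end. Then model checking for $\F$ is $\EXPSPACE$-hard.
\end{lemma}
\begin{proof}
We use $\last(S)$ only for sets $S$ of core vertices and on tracks that start with $\src$. If $A,E\notin\F$, then $O\in\F$, and we replace this atom by the disjunction of the formulas $\dm{O}\only(\{u,v,\snk\})$ over all edges $u\to v$ with $v\in S$. This is correct for two reasons. First, $G'$ has no cycle of length at most two, so $u\,v\,\snk$ is the only track of length at least three within $\{u,v,\snk\}$. Second, every track from $\src$ to the core has length at least three.

Let $P,Q$ be disjoint subsets of a set $Z$ of core vertices, with no edge from $Z$ to $P$ or from $Q$ to $Z$. A \emph{segment} of type $(Z,P,Q)$ is a track within $Z$ that meets both $P$ and $Q$. It necessarily starts in $P$ and ends in $Q$. The mismatches are the segments of the types $\nu_j^b=(Z_j,U(\op_j^b),U(\cl_j^{1-b}))$. In a grid, the pairs of consecutive rows, with their delimiters, are the segments of the types
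\[
\omega_\gamma=\big(C_\gamma\cup C_{\gamma+1},\ C_\gamma\cap U(\#),\ C_{\gamma+1}\cap U(\$)\big).
\]
We define an operator $\Diamond_{(Z,P,Q)}$ that selects a segment, and an operator $\mathsf X$ that extends it to the left.
\begin{itemize}
\item If $D\in\F$ or $E\in\F$, let $\Diamond_{(Z,P,Q)}\phi=\dm{D}(\only(Z)\wedge\has(P)\wedge\has(Q)\wedge\phi)$, with $\dm{B}_\src\dm{E}$ in place of $\dm{D}$ if $D\notin\F$. On a candidate, this says that one of its segments $\sigma$ of the given type satisfies $\phi$. Let $\mathsf X$ be one of $\dm{\bar E},\dm{\bar D},\dm{\bar O}$ that belongs to $\F$.
\item Otherwise $O\in\F$, and we let
\[
\Diamond_{(Z,P,Q)}\phi=\dm{B}_\src\big(\last(Q)\wedge\dm{O}(\only(Z\cup\{\snk\})\wedge\has(P)\wedge\phi)\big).
\]
The only successor in $Z\cup\{\snk\}$ of a vertex of $Q$ is $\snk$. On a candidate, the formula thus says that $\sigma\snk\models\phi$ for one of its segments $\sigma$ of the given type. Let $\mathsf X=\dm{\bar E}_\snk$.
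\end{itemize}
Let $R_\gamma$ be the set of vertices of $C_\gamma$ whose symbol is an opener, and define
\begin{align*}
\mathsf{frame}_\gamma&=\has(\src)\wedge\neg\has(C_{\gamma+2}\cup\{\mathsf{in}\})\wedge\has(C_{\gamma+1}\cap U(\cl_1^1)),\\
\mathsf{err}_\gamma&=\bigvee_{(t,t')\notin V}\big(\rd(R_\gamma,x,U(t))\wedge\rd(R_{\gamma+1},x,U(t'))\big).
\end{align*}

Let $\sigma$ be a segment of type $\omega_\gamma$ of a grid. Consider the tracks that satisfy $\mathsf{frame}_\gamma$ and are reached by $\mathsf X$ from $\sigma$ (from $\sigma\snk$ in the second case). Each of them consists of $\src\,x_1^{a_1}\cdots x_n^{a_n}$ for some address $a$, then $\sigma$, possibly without its final $\$$, and then at most the vertices $\mathsf{out}$ and $\snk$. Every address occurs: for $\dm{\bar O}$ we drop the final $\$$, and for $\dm{\bar D}$ we append $\snk$. By Lemma~\ref{lem:read}, such a track satisfies $\mathsf{err}_\gamma$ iff the two rows of $\sigma$ violate $V$ at $a$. Therefore the admissible formula
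\[
\mathsf{cand}\wedge\bigwedge_{j,b}\neg\Diamond_{\nu_j^b}\top\wedge\bigwedge_\gamma\neg\Diamond_{\omega_\gamma}\mathsf X(\mathsf{frame}_\gamma\wedge\mathsf{err}_\gamma)
\]
holds exactly on the grids that encode solutions, and Lemma~\ref{lem:anchor} applies.
\end{proof}

\smallskip\noindent\textbf{Extending both ends.}
The fragment $\fr{D\bar D}$ tests neither end. Instead, it can complete a factor with extra openers and closers, whose presence reveals two addresses. The arena $G''$ extends $G$ with vertices $x_j^{b,t}$ with symbol $\op_j^b$ and vertices $y_j^{b,t}$ with symbol $\cl_j^b$, for all tiles $t$. Its new edges are
\[
\src\to x_1^{b,t},\quad x_j^{b,t}\to x_{j+1}^{b',t},\quad x_n^{b,t}\to(\cl_n^b,\gamma,t),\qquad
(\op_n^b,\gamma,t)\to y_n^{b,t},\quad y_{j+1}^{b,t}\to y_j^{b',t},\quad y_1^{b,t}\to\snk.
\]
The sets $U(s)$ and $Z_j$ now include the new vertices, and $\mathsf{mis}$ still defines the mismatches.

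A track from $\src$ to $\snk$ that avoids $\mathsf{in}$ and $\mathsf{out}$ has the form
\[
\src\ x_1^{a_1,t}\cdots x_n^{a_n,t}\ \kappa\ y_n^{a'_n,t'}\cdots y_1^{a'_1,t'}\ \snk ,
\]
where $\kappa$ is its core part, and $t$ and $t'$ are the tiles of the first and last vertex of $\kappa$. We call it a \emph{$\gamma$-link} with address $a$ if $a=a'$, the colours in $\kappa$ are exactly $\gamma$ and $\gamma+1$, and the track contains no mismatch. The last condition is $\neg\dm{D}\mathsf{mis}$. The others are expressed by propositional formulas of polynomial size; for instance, $a_j=a'_j$ says that some $x_j^{1,t}$ occurs iff some $y_j^{1,t'}$ does. Let $\mathsf{link}_\gamma$ be the resulting formula, and let $\mathsf{ok}$ be a propositional formula saying that $(t,t')\in V$.

For an address $a$, split the table as $T=T^{\le a}\,T^{\ge a}$, between the opener and the closer of the cell $T_a$.

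\begin{lemma}\label{lem:link}
The core part of a link with address $a$ spells $T^{\ge a}\,\$\,\#\,T^{\le a}$. In particular, its length does not depend on $a$.
\end{lemma}
\begin{proof}
Because of the colours, the core part $\kappa$ contains exactly one $\$$ and one $\#$, and they are adjacent. We show, by downward induction on $j$, that $\kappa$ begins with the suffix of the block $T_{a_1\cdots a_j}$ that starts at the closer of $T_a$. For $j=n$, this follows from the edges that leave $x_n^{a_n,t}$. Assume it for $j+1$. If $a_{j+1}=0$, then $\md_{j+1}$ and, by Lemma~\ref{lem:block}, a whole block of level $j+1$ come next. In either case we then reach a closer of level $j$. It is $\cl_j^{a_j}$, since otherwise a mismatch would start at $x_j^{a_j,t}$. After the case $j=1$, the same argument shows that $\kappa$ begins with $T^{\ge a}\,\$$.

Now reverse all edges, and exchange $\op_j^b$ with $\cl_j^{1-b}$ and $\#$ with $\$$. On symbols, this preserves the edges, the mismatches, and the table, and it complements the addresses. The first part of the proof therefore also shows that $\kappa$ ends with $\#\,T^{\le a}$.
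\end{proof}

\begin{lemma}\label{lem:case3}
Model checking for $\fr{D\bar D}$ is $\EXPSPACE$-hard.
\end{lemma}
\begin{proof}
Let $\mathsf{cross}_\gamma=\only(C_\gamma\cup C_{\gamma+1})\wedge\has(C_\gamma)\wedge\has(C_{\gamma+1})$. By Lemma~\ref{lem:anchor}, it suffices to show that
\[
\mathsf{cand}\wedge\neg\dm{D}\mathsf{mis}\wedge\bigwedge_\gamma[D]\Big(\mathsf{cross}_\gamma\wedge\dm{\bar D}\mathsf{link}_\gamma\to\dm{\bar D}(\mathsf{link}_\gamma\wedge\mathsf{ok})\Big)
\]
holds exactly on the grids that encode solutions. Consider consecutive rows $f,f'$ of a grid, with colours $\gamma,\gamma+1$. Let $\sigma_a$ be their factor that spells $T^{\ge a}\,\$\,\#\,T^{\le a}$. It is the core part of a $\gamma$-link $\lambda_a$ with address $a$ and tiles $f(a),f'(a)$, because the added openers and closers match those that $\sigma_a$ leaves unmatched.

Suppose that the grid satisfies the formula. Then $\sigma_a$ is a factor of a link that satisfies $\mathsf{ok}$. By Lemma~\ref{lem:link}, $\sigma_a$ is the whole core part of that link. Hence $(f(a),f'(a))\in V$.

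Conversely, suppose that the grid encodes a solution. Let a factor $\sigma$ satisfy $\mathsf{cross}_\gamma$, and let $f,f'$ be the rows that it meets. Assume that $\sigma$ is a factor of a $\gamma$-link with address $a$. We align this link with the grid at the $\#$ of $\sigma$. By Lemma~\ref{lem:link}, $\sigma$ lies within $\sigma_a$. So it is a factor of $\lambda_a$, which satisfies $\mathsf{ok}$.
\end{proof}

The three reductions cover all remaining fragments.

\begin{theorem}\label{th:exphard}
Model checking is $\EXPSPACE$-hard for every bad fragment that cuts both ends.
\end{theorem}
\begin{proof}
Suppose first that $\F$ extends no end. Then $O,\bar O\notin\F$, and $\F$ scans both ends. So $\F$ contains one of $A,E$ and one of $\bar A,B$. It also contains $D$, or else both $B$ and $E$, which define $D$. Lemma~\ref{lem:case1} applies.

Otherwise, up to mirroring, $\F$ extends the left end. If it tests the right end, Lemma~\ref{lem:case2} applies. If not, it extends the right end, because that end is active. If it now tests the left end, we use the mirror image of Lemma~\ref{lem:case2}. In the remaining case $\F$ contains none of $A,\bar A,B,E,O,\bar O$. Then it contains $D$, and it contains $\bar D$ or both $\bar B$ and $\bar E$. We conclude by~\eqref{eq:def} and Lemma~\ref{lem:case3}.
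\end{proof}

A fragment that cuts and extends both ends is bad. Hence Theorem~\ref{th:exphard} and Corollaries~\ref{cor:expspace} and~\ref{cor:aexp} complete the proof of Theorem~\ref{th:main}. Since $\AEXP\subseteq\EXPSPACE$, we can summarize the position of the border as follows.

\begin{corollary}
Under homogeneity, model checking for an HS fragment over finite Kripke structures is in $\PSPACE$ if the fragment is contained in one of the seven fragments of Lemma~\ref{lem:seven}, and it is $\AEXP$-hard otherwise. Unless $\PSPACE=\AEXP$, these seven are exactly the maximal fragments that can be checked in polynomial space.
\end{corollary}

\section{Conclusions and future work}

We have shown that, under homogeneity, a simple inspection of the modalities of an HS fragment tells whether its model checking problem is in $\PSPACE$ or $\AEXP$-hard. The main ingredient of the criterion is the ability to move and inspect the same endpoint, which distinguishes $\fr{AB}$ from $\fr{\bar AB}$ in~\cite{AB}. In particular, the $\AEXP$ upper bound of~\cite{Maximal} for $\fr{A\bar AB\bar B\bar E}$ and $\fr{A\bar AE\bar B\bar E}$ is tight even without regular expressions.

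Theorem~\ref{th:main} does not distinguish among the good fragments below $\PSPACE$, and it gives only a lower bound for the fragments that cut and extend both ends. It also suggests two further questions. Our reductions use Kripke structures that grow with the instance, so it is natural to ask where the border lies when the structure is fixed. One may also ask how it moves under the semantic variants mentioned in~\cite{AB}, which restrict branching in the past or in the future.

\end{document}
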